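# Looking Back $T$ Tokens: Depth, Heads and the Shape of Positional Bias in Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs a deep Transformer to fetch the token $T$ steps back when position enters only through an additive bias. Our lower bounds hold at every width and cover ALiBi, KERPLE, forget gates and the absence of positional encoding. On inputs of length $n$ with $T=\lfloor\sqrt n\rfloor$, all of these need size or weights $n^{\Omega(1)}$ at constant depth, whereas one rotary head of size $O(\log n)$ suffices. For $L$ layers with $H$ linear-bias heads each, the precision required at all lengths is $\max\{T^{1/L}/H,\,T^{1/(2L)}\}$ bits, up to logarithmic factors. One logarithmic-bias head per layer needs only $\tilde O(T^{1/(2L-1)})$ bits, so the shape of the bias provably matters. We also determine the optimal depth at finite length up to a constant factor.

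## 1 Introduction

Transformer networks obtain relative position in two main ways. Rotary encoding (RoPE) rotates queries and keys (Su et al., 2024). An additive bias subtracts a distance penalty from each attention logit. The penalty is linear in ALiBi (Press et al., 2022), logarithmic or a power in KERPLE (Chi et al., 2022), and a sum of input-dependent gates in the Forgetting Transformer (Lin et al., 2025).

The most basic use of position is to fetch the token at a given offset, which one rotary head can do. A distance penalty always favors nearer tokens, but this does not make it weaker. Linear combinations of such heads can isolate any offset (Wang and E, 2024), and later layers can locate tokens by their content. The closest lower bound concerns a single linear layer (Ran-Milo et al., 2024). To our knowledge, the following questions have remained open:

**(i)** *Can depth and content-based attention make an additive bias as efficient as RoPE?*

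**(ii)** *In a deep network, can width replace attention heads?*

**(iii)** *Does the shape of the bias matter?*

**(iv)** *How does the required depth depend on the context length?*

**In this work**, we answer these questions for offset lookup. **Our contributions** are as follows.

- **An exponential separation from RoPE.** We prove one lower bound for all smooth recency biases, with or without gates, at any width and with any number of heads (Thm 3.1). It applies to standard Transformer in exact arithmetic (Cor 3.2).
- **The role of heads.** With linear biases, each layer multiplies the reachable offset by about $p\min\{H,p\}$, where $p$ is the precision in bits. Width cannot replace heads, and heads beyond the $p$-th gain at most logarithmic factors (Thm 4.1).
- **The role of the shape.** From the second layer on, one logarithmic head is worth about $p$ linear heads (Thm 4.2).
- **The role of the context length.** Under mild conditions on $p$, the optimal depth at length $n$ is $\Theta(1+\min\{\log n/p,\ \log T/\log p\})$ (Thm 5.1).

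Earlier work, including the techniques that we borrow, is discussed in Appendix A.

## 2 Preliminaries

**Basic notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O,\Omega,\Theta$ hide such constants, and $\tilde O$ also hides logarithms. Vectors are measured in the maximum norm. At position $t$, the token at *lag* $j$ is the one at position $t-j$. Throughout, $T\ge2$ and $p\ge1$ are integers.

### 2.1 The lookup task

An input of length $n$ consists of a start symbol $x_0=\#$ and bits $x_1,\dots,x_n$. The task $\mathrm{Lookup}(T,n)$ is to output $x_{t-T}$ at every position $T<t\le n$, on every input.

### 2.2 Transformer architecture

**Attention heads.** The tokens $u_t$ of a layer may range over any set, and initially $u_t=x_t$. A head consists of a score $s(u,u')\in[-R,R]$, a gate $g(u)\ge0$, a bias $b:[0,\infty)\to\mathbb R$, and a value map $v$ with finitely many coordinates in $[-1,1]$. It computes

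$$
W_t(j)=\exp\Big(s(u_t,u_{t-j})-b(j)-\sum_{i=0}^{j-1}g(u_{t-i})\Big),\qquad
\mathrm{Attn}_t=\frac{\sum_{j=0}^tW_t(j)\,v(u_{t-j})}{\sum_{j=0}^tW_t(j)}.
\tag{1}
$$

**Layers and precision.** A layer has $H$ heads and a position-wise map $F$. In a *$p$-bit run*, its new tokens are

$$
F(u_t,o_t^1,\dots,o_t^H),\qquad\text{where }\|o^h_t-\mathrm{Attn}_t^h\|\le2^{-p}.
$$

An $L$-layer Transformer *solves the task with $p$ bits* if its final tokens are the correct outputs in every $p$-bit run.

**Remark 2.1.** The maps $s,g,v,F$ and the width are unrestricted, and $R$ is any finite number. Only the outputs of the heads are inexact. The proof of Corollary 3.2 shows that exact networks with bounded weights and a constant margin are special cases.

## 3 Smooth biases versus rotary encoding

### 3.1 Problem formulation

**Smooth biases.** Let $w\ge1$ be an integer. A bias $b$ is *$w$-smooth* if it is nondecreasing on $[w,\infty)$ and, for every $y\ge4w$, it extends holomorphically to the disc $|z-y|<y/2$ with

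$$
\operatorname{Re}b(z)\ge b(y/4). \tag{2}
$$

We say *smooth* for $1$-smooth. Sums and nonnegative multiples preserve the property.

**Examples.** (I) The *linear* biases $\gamma j$ with $\gamma\ge0$ are smooth. They include ALiBi and, for $\gamma=0$, the absence of positional encoding.

(II) The biases $\beta\ln(1+aj)$ with $a,\beta\ge0$ are smooth, since $|1+az|\ge1+ay/2$ on the disc.

(III) The biases $\gamma j^\alpha$ with $0<\alpha\le2$ are smooth. On the disc, $|z|\ge y/2$ and $|\arg z|\le\pi/6$, and $\cos(\alpha\pi/6)\ge1-\alpha/4\ge2^{-\alpha}$.

(IV) A learned table that is constant from lag $w$ on, as in T5 (Raffel et al., 2020), is $w$-smooth.

**Standard Transformer.** A *standard* Transformer has a token embedding, dot-product scores, linear value and output maps, residual connections, two-layer ReLU feed-forward blocks and a linear readout. Each gate is either zero or the softplus of an affine function. It has *size* $S\ge2$ if its dimensions, its number of heads and the absolute values of its weights are at most $S$. The parameters of $b$ are not counted. It runs in exact arithmetic, and solves the task if every required output is within $1/3$ of its target.

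### 3.2 Theoretical results and insights

**Theorem 3.1 (Reachable offset).** *Suppose that an $L$-layer Transformer with $w$-smooth biases solves $\mathrm{Lookup}(T,n)$ with $p$ bits, where*

$$
n\ge T\,\big(C\,2^p(R+p+\ln n)\big)^L. \tag{3}
$$

*(A) For any number of heads, $T<w\,(Cp^2)^L$.*

*(B) If all biases are linear, then $T<(Cp\min\{H,p\})^L$.*

Both parts allow gates. For a fixed network, (3) holds for all large $n$.

**Corollary 3.2 (Exact arithmetic).** *If a standard $L$-layer Transformer of size $S$ with smooth biases solves $\mathrm{Lookup}(T,n)$ and $n\ge T^2$, then*

$$
\ln(S\ln n)\ge c\,\min\Big\{\frac{T^{1/(2L)}}{L^2},\ \frac{\ln n}{L^3}\Big\}.
$$

For comparison, we record a version of the known rotary construction (Barbero et al., 2025).

**Proposition 3.3 (RoPE).** *One layer with one rotary head solves $\mathrm{Lookup}(T,n)$ with size $O(\log n)$. If the head also has a linear bias, size $O(\log T)$ suffices for all $n$ simultaneously.*

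The proofs are in Appendix B.

**Constant depth does not close the gap.** Fix $L$ and let $(\ln n)^{2L}\le T\le\sqrt n$. Smooth biases then need size at least $n^{c/L^3}/\ln n$, against $O(\log n)$ for RoPE. For $T=\lfloor\sqrt n\rfloor$, polylogarithmic size requires depth $\Omega((\log n/\log\log n)^{1/3})$.

**The cost of length generalization.** Take $n=\lceil e^T\rceil$ in Corollary 3.2. For fixed $L$ and large $T$, a network with smooth biases that works at all lengths must have size $\exp(cT^{1/(2L)}/L^3)$. Adding rotation lowers this to $O(\log T)$.

**Common hard inputs.** In part (A), the two inputs that cause the failure depend only on $n,p,R,L,w$. The same pair defeats every network with these parameters.

## 4 Linear versus logarithmic bias

### 4.1 Problem formulation

Let $p_{\rm lin}(T,L,H)$ be the least $p$ for which one $L$-layer, $H$-head Transformer with linear biases solves $\mathrm{Lookup}(T,n)$ with $p$ bits for all $n$. Define $p_{\log}(T,L,H)$ in the same way for the biases $\beta\ln(1+j)$.

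### 4.2 Theoretical results and insights

**Theorem 4.1 (Linear bias).** *For all $T,L,H$,*

$$
c\,\max\Big\{\frac{T^{1/L}}H,\ T^{1/(2L)}\Big\}\le p_{\rm lin}(T,L,H)\le C\max\Big\{\frac{T^{1/L}}H,\ T^{1/(2L)}\Big\}\log^2T .
$$

**Theorem 4.2 (Logarithmic bias).** *For all $T,L,H$, including $H=1$,*

$$
c\,T^{1/(2L)}\le p_{\log}(T,L,H)\le C\,T^{1/(2L-1)}\log^2T .
$$

The proofs are in Appendix C. The constructions use neither scores nor gates. They do use exponential width and table lookups for $F$, so they establish tightness in the model of Section 2.2.

**Heads help, and then saturate.** Up to logarithmic factors, $p_{\rm lin}$ falls like $1/H$ until $H\approx T^{1/(2L)}$ and is constant afterwards. At that point linear biases match the lower bound for all smooth biases.

**The advantage of the logarithmic shape.** With two layers and one head, a linear bias needs $\Omega(T^{1/2})$ bits, while a logarithmic bias needs $\tilde O(T^{1/3})$. Once each token stores its recent past, different value coordinates of one head can apply different *translates* of its kernel. The translates of $e^{-\gamma j}$ are proportional to one another. The translates of $(1+j)^{-2}$ are linearly independent, and they act as additional heads.

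**One more layer beats any number of heads.** For fixed $L$, a network with $L+1$ layers and one logarithmic head needs polynomially fewer bits than any $L$-layer network with smooth biases.

## 5 Finite context

### 5.1 Problem formulation

On short inputs, a network can recover absolute positions from the start symbol (Kazemnejad et al., 2023). We now compare this strategy with the preceding ones. Let $L^*(T,n,p)$ be the least depth of a Transformer with smooth biases and $R\le p+\ln n$ that solves $\mathrm{Lookup}(T,n)$ with $p$ bits.

### 5.2 Theoretical results and insights

**Theorem 5.1 (Optimal depth).** *If $T\ge C$, $n\ge T^2$ and $p\ge\max\{\ln^3T,\ \ln\ln n\}$, then*

$$
L^*(T,n,p)=\Theta\Big(1+\min\Big\{\frac{\log n}p,\ \frac{\log T}{\log p}\Big\}\Big).
$$

*The upper bound is attained with one linear-bias head per layer.*

The proof is in Appendix D.

**Two strategies suffice.** A network can give the positions distinct labels, gaining about $p$ bits of the label per layer. It can instead enlarge a stored window by a power of $p$ per layer, which works at every length. Up to a constant factor in depth, the better of the two is optimal.

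## 6 Conclusion and Future Work

We separated smooth additive biases from RoPE at every constant depth, and quantified the contributions of layers, heads and the shape of the bias. Three issues remain. For one logarithmic head, the exponent lies between $1/(2L)$ and $1/(2L-1)$. We have not shown that the upper bounds of Section 4 can be attained with small feed-forward blocks. Finally, our hard inputs are highly repetitive, and the lower bounds make no claim about natural text.

# Appendix

## A Detailed Related Works

**Positional encoding.** Wang and E (2024) bound the number of linear or logarithmic heads that suffices to approximate a lookup, without bounding the weights or the precision. Rotary heads that select a fixed offset appear in Barbero et al. (2025) and Chen et al. (2026), and Singh et al. (2026) study how they are learned. Jelassi et al. (2024) found that hard windows generalize better than ALiBi on copying. Schröder et al. (2026) study numerical failures of ALiBi.

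**Lower bounds.** Ran-Milo et al. (2024) show that one linear layer built from real exponentials needs exponential dimension or weights to implement a delay. François et al. (2025) bound the error of linear recurrences with few states. Theorem 3.1 allows any depth, arbitrary nonlinear maps, softmax normalization, and kernels with no finite-dimensional recurrence. Among results for deep Transformer, the sensitivity bound of Hahn (2020) degrades exponentially with the score range, and the bounds of Chen et al. (2024) restrict the width. Yang et al. (2025) prove a depth hierarchy at fixed precision for different tasks.

**Techniques.** Lemma E.1 is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. Its quadratic length agrees with the theorem of Borwein et al. (1999) that the least maximum on $[0,1]$ of a nonzero polynomial of degree at most $m$ with coefficients in $\{-1,0,1\}$ is $e^{-\Theta(\sqrt m)}$. We use the Thue–Morse substitution to equalize gates. From Wang and E (2024) we take the changes of variable that turn a combination of heads into a polynomial, together with the translation and rescaling that move the target lag. The periodicity argument in Lemma E.2 is due to Robson (1989).

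## B Proof of Section 3

### B.1 Proof of Theorem 3.1

If $H>p$, part (B) follows from part (A). In part (B) we therefore assume $H\le p$ and $w=1$. Put

$$
\eta=2^{-p-4},\qquad E_0=2R+\ln\frac{n+1}\eta,\qquad \rho=\lceil8E_0/\eta\rceil,
$$

and take $m$ from the corresponding part of Lemma E.1.

A *$(k,N)$-code at depth $\ell$* consists of an input prefix $\pi$, distinct binary words $A_0,A_1$ of length $k\ge w$, and token words $\hat\pi,\hat A_0,\hat A_1$ of the same respective lengths. We require that $|\pi|+Nk\le n+1$ and that, for every $\xi\in\{0,1\}^N$, some $p$-bit run of the first $\ell$ layers maps

$$
\pi A_{\xi_1}\cdots A_{\xi_N}\quad\text{to}\quad\hat\pi\hat A_{\xi_1}\cdots\hat A_{\xi_N}.
$$

By causality, runs can be restricted to prefixes and extended to longer inputs. At depth $0$, the words $\pi=\#$, $A_0=0^w$ and $A_1=1^w$ give a $(w,\lfloor n/w\rfloor)$-code.

We show that a $(k,N)$-code at depth $\ell$ yields a $(k',N')$-code at depth $\ell+1$, where

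$$
k'=6mk,\qquad N'=\Big\lfloor\frac N{6m(\rho+1)}\Big\rfloor,
$$

provided that $N'\ge1$.

**Step I. Construct the new words.**

Call $B_0=\hat A_0\hat A_1$ and $B_1=\hat A_1\hat A_0$ *letters*. They contain the same tokens with the same multiplicities. Hence each head of layer $\ell+1$ has the same gate sum $\Gamma$ on both.

Take $\zeta^0,\zeta^1\in\{0,1\}^m$ from Lemma E.1. In part (B), apply the lemma to the numbers $\lambda=e^{-\Gamma-2k\gamma}$, one for each head, where $\gamma$ is the slope of that head. Define the *blocks*

$$
U_e=B_{\zeta^e_{m-1}}\cdots B_{\zeta^e_0}\,B_0^{\,2m},\qquad e\in\{0,1\}.
$$

Let $A'_e$ be the input word obtained from this expression by removing the hats. The words $A'_0,A'_1$ are distinct and have length $k'$. Put $N_1=\rho N'$ and $\pi'=\pi(A_0')^{N_1}$. On the input $\pi'A'_{\xi_1}\cdots A'_{\xi_{N'}}$, the old code supplies a run with tokens $\hat\pi U_0^{N_1}U_{\xi_1}\cdots U_{\xi_{N'}}$.

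Fix a head, a block number $a\le N'$, and a query position within that block. We compare the exact outputs at the corresponding positions in the last blocks of

$$
X=\hat\pi U_0^{N_1}U_{\xi_1}\cdots U_{\xi_a},\qquad
X'=\hat\pi U_0^{N_1+a-1}U_{\xi_a},\qquad
X''=\hat\pi U_0^{N_1}U_{\xi_a}.
$$

It suffices to show that the outputs for $X$ and $X''$ differ by at most $2^{-p}$. We may then use exact outputs on the prefix, and the outputs for $X''$ in block $a$. The new tokens of that block depend only on $\xi_a$, which gives the new code.

Let $\varphi$ be a value coordinate or the constant $1$, and let $Z$ be the total weight in either of two compared sequences. If every sum $\sum_jW(j)\varphi(u_{t-j})$ changes by at most $\epsilon Z$, then the output changes by at most $2\epsilon$. This follows from

$$
\frac YZ-\frac{Y'}{Z'}=\frac{Y-Y'}Z+\frac{Y'}{Z'}\cdot\frac{Z'-Z}Z,\qquad |Y'|\le Z'.
$$

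**Step II. Compare $X$ with $X'$.**

Number the complete letters before the query's letter by $q=0,1,\dots$, going backwards. For some $1\le\delta\le2k$, letter $q$ occupies the lags $\delta+2kq+i$ with $0\le i<2k$. If it has type $e$, write $\tau_{e,i}$ for its token at place $i$. This token has weight $W_{e,i}(q)$, where

$$
W_{e,i}(z)=\exp\big(s(u_t,\tau_{e,i})-\Gamma_0-G_{e,i}-\Gamma z-b(\delta+i+2kz)\big).
$$

Here $\Gamma_0$ is the gate sum over the lags below $\delta$, and $G_{e,i}\in[0,\Gamma]$ is a partial gate sum within the letter. Changing the type of a letter changes no weight outside that letter.

Consider an earlier block that is $U_1$ in $X$ and $U_0$ in $X'$. Its $m$ variable letters have numbers $q_0,\dots,q_0+m-1$, where $q_0\ge2m$. Its contribution to the change is

$$
\sum_{q=0}^{m-1}(\zeta^1_q-\zeta^0_q)f(q_0+q),\qquad
f=\sum_i\big(\varphi(\tau_{1,i})W_{1,i}-\varphi(\tau_{0,i})W_{0,i}\big). \tag{4}
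$$

Put $y=q_0+(m-1)/2$ and $q_*=\lfloor y/4\rfloor-2\ge2$. Let $Z(q_*)$ be the weight of letter $q_*$ in $X'$.

For $|z-y|<y/2$, apply (2) at the center $\delta+i+2ky$. It gives

$$
\operatorname{Re}b(\delta+i+2kz)\ge b\big(2k(q_*+2)\big).
$$

Also $\operatorname{Re}z\ge q_*+1$. All lags of letter $q_*$ lie in $[w,2k(q_*+2)]$, and their gate sums are at most $\Gamma_0+(q_*+1)\Gamma$. Since both letters contain the same tokens, $\sum_i|W_{e,i}(z)|\le Z(q_*)$ for either $e$. Thus $f$ is holomorphic on this disc, with $|f|\le2Z(q_*)$.

- **Part (A).** The radius of the disc exceeds $m$. By Cauchy's estimate, $f(y+mz)=\sum_rf_rz^r$ with $|f_r|\le2Z(q_*)$. Lemma E.1(A) bounds the absolute value of (4) by $2\eta Z(q_*)$.
- **Part (B).** Here $f(q_0+q)=f(q_0)\lambda^q$, and $q_0$ lies in the disc. Lemma E.1(B) gives the same bound.

The centers $y$ of different blocks are at least $3m$ apart, so the letters $q_*$ are distinct. The total change is therefore at most $2\eta$ times the total weight in $X'$. The outputs differ by at most $4\eta$.

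**Step III. Compare $X'$ with $X''$.**

Let $Z$ be the total weight in $X''$. The current block and the nearest $N_1$ copies of $U_0$ have identical weights in both sequences. By monotonicity, each of the $a-1$ additional copies in $X'$ weighs no more than any shared copy other than the nearest. Since $a-1\le(N_1-1)/\rho$, the additional copies together weigh at most $Z/\rho\le\eta Z$.

It remains to treat $\hat\pi$. Consider one of its positions, with lag $j>N_1k'$ and weight $W$ in $X''$. Let $\Gamma'$ be the gate sum of $U_0$, and put $D=(a-1)k'\le j/\rho$. The weight of this position in $X'$ is $We^{-\Delta}$, where

$$
\Delta=b(j+D)-b(j)+(a-1)\Gamma'\ge0.
$$

Define $E=b(j)-b(j/4)+(N_1-1)\Gamma'$. Comparison with the token at lag $k'\in[w,j/4]$ gives $W\le e^{2R-E}Z$.

The function $\operatorname{Re}b-b(j/4)$ is nonnegative and harmonic on $|z-j|<j/2$. Harnack's inequality gives

$$
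b(j+D)-b(j)\le\frac{2D}{j/2-D}\big(b(j)-b(j/4)\big)\le\frac8\rho\big(b(j)-b(j/4)\big).
$$

Hence $\Delta\le8E/\rho$. If $E\le E_0$, the weight changes by at most $\Delta W\le\eta W$. Otherwise it changes by at most $W\le\eta Z/(n+1)$. Summing over $\hat\pi$ gives at most $2\eta Z$.

The outputs for $X'$ and $X''$ thus differ by at most $6\eta$. Together with Step II, the difference is at most $10\eta\le2^{-p}$, which completes the induction step.

**The final bound.**

Suppose that $T\ge k_L:=w(6m)^L$. Condition (3) implies $n\ge3T(\rho+1)^L$. We therefore obtain a $(k_L,N_L)$-code at depth $L$, with

$$
N_L=\Big\lfloor\frac n{k_L(\rho+1)^L}\Big\rfloor,\qquad N_Lk_L\ge3T-k_L\ge T+k_L.
$$

The inputs for $\xi=(0,0,\dots,0)$ and $\xi=(1,0,\dots,0)$ differ at some position $t$ of the first block after the prefix. Position $t+T$ lies in a later block, where the two runs have the same output. One of them is wrong. Hence $T<w(6m)^L$, which proves both parts. $\square$

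### B.2 Proof of Corollary 3.2

Suppose that the tokens entering a layer are bounded by $B\ge1$. Divide the values by $S^2B$, and restore this factor inside $F$. In any $p$-bit run, the next tokens are then bounded by $S^CB$. We may therefore take the token sets to be cubes of radius at most $S^{CL}$. On these cubes, all scores and gates are bounded by $R=S^{CL}$, after increasing $C$.

Interpolate linearly between two token sequences at distance $\delta$. Along this path, the scores and values have derivatives at most $S^{CL}\delta$. Since $0\le\mathrm{softplus}'\le\mathrm{softplus}$, the gate sum $G_j$ at lag $j$ has derivative at most $S^2\delta G_j$ in absolute value.

Let $\alpha_j$ be the normalized attention weights. For $j\ge1$, monotonicity of $b$ gives $-\ln\alpha_j\ge\ln(\alpha_1/\alpha_j)\ge G_j-3R$. The entropy of $\alpha$ is at most $\ln(n+1)$, so

$$
\sum_j\alpha_jG_j\le3R+\ln(n+1).
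$$

The derivative of a head output is bounded by the derivative of the values plus twice the $\alpha$-average of the absolute logit derivatives. Thus a layer turns an incoming error $\delta$ into an error of at most $(S\ln n)^{CL}(\delta+2^{-p})$.

With $p=\lceil CL^2\ln(S\ln n)\rceil$, the final error is below $1/6$. Thresholding at $1/2$ then solves the task with $p$ bits. By Theorem 3.1, either $T<(Cp^2)^L$, or (3) fails and $\sqrt n\le n/T\le(S\ln n)^{CL^3}$. These alternatives give the two terms of the minimum. $\square$

### B.3 Proof of Proposition 3.3

Use the frequencies $\pi2^{-r}$ for $0\le r\le r_0$, with constant queries and keys chosen so that the logit at lag $j$ is

$$
A\sum_{r=0}^{r_0}\cos\big(\pi2^{-r}(j-T)\big).
$$

The value is the input bit, or $0$ at $\#$. If $2^{r_0+1}$ does not divide $j-T$, one cosine equals $-1$, so the logit is at least $2A$ below its value at $j=T$.

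For the first claim, take $r_0=\lfloor\log_2n\rfloor$ and $A=\ln(2n)$. Relative to lag $T$, all other lags together weigh at most $ne^{-2A}<1/3$.

For the second claim, add the bias $j/T$, and take $r_0=\lceil\log_22T\rceil$ and $A=\ln(4T)$. The relative weight of the other lags is at most $\sum_{a\ge1}e^{-4a}+e(T+1)/(16T^2)<1/3$. $\square$

## C Proof of Section 4

The lower bounds follow from Theorem 3.1 by taking $n$ large. For the upper bounds, put $P=8T^2$ and $\Lambda=\ln P$.

### C.1 A common reduction

A *history* is a sequence $(x_t,x_{t-1},\dots,x_0)$ of any finite length, indexed by lag. Its *$k$-window* consists of its first $k$ symbols, padded with $\#$ if necessary. We construct layers that turn exact $k$-windows into exact $K$-windows in every $p$-bit run, where $k<K\le T+1$. Once the window has length $T+1$, it contains the answer, and the remaining layers pass it on.

All scores and gates are zero. Each head has one value coordinate for every word $\omega$ and every place $r$, indicating whether $\omega$ occurs in the $k$-window starting at place $r$. Its *kernel* is $\kappa=e^{-b}$.

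The map $F$ chooses any history that has the given $k$-window and whose exact head outputs are within $2^{-p}$ of those observed. It returns the $K$-window of that history. This is correct unless there are two histories whose outputs are within $2\cdot2^{-p}$ and whose first difference is at a lag $M$ with $k\le M<K$. Suppose that such a pair exists.

Apply Lemma E.2 with a word length $a\le k$, to be specified. It gives a word $\omega$ and the lag $i=M-a+1$. Let $\chi(j)\in\{-1,0,1\}$ be the difference between the two indicators that $\omega$ occurs at lag $j$. Then $\chi$ vanishes below $i$, and $\chi(i)=1$. In the interval $(i,i+a/2)$, its only possible nonzero entry is a single $-1$. Consequently,

$$
\psi(i)=1,\quad \sup_{j>i}\psi(j)\le1-\frac1P,\quad\sum_{j\ge i+a/2}|\psi(j)|\le\frac1{4P}
\quad\Longrightarrow\quad\sum_{j\ge i}\chi(j)\psi(j)\ge\frac3{4P}. \tag{5}
$$

All our kernels satisfy the assumptions of Lemma E.3. Applying it to the coordinate $(\omega,r)$ gives

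$$
\Big|\sum_{j\ge i}\chi(j)\,\kappa(j-r)\Big|\le6P^2\,2^{-p/3}. \tag{6}
$$

This holds for $r=0$. If $a\ge2$, it holds for all $0\le r\le\min\{k-a,i\}$, because $\omega$ then begins with a bit and cannot start in the padding.

Call a linear combination $\psi$ of the functions $\kappa(\cdot-r)$ in (6) a *detector* if $\sum_{j\ge i}\chi(j)\psi(j)\ge1/(2P)$. Its *cost* is the logarithm of the sum of its absolute coefficients. A detector of cost at most $V\ge0$ contradicts (6) once $p\ge C(V+\Lambda)$. It therefore suffices to find detectors of low cost. Their coefficients may depend on $i$, while the kernels may not.

### C.2 Proof of Theorem 4.1

Let $m=\lceil(T+1)^{1/L}\rceil$, and use the window lengths $\min\{m^\ell,T+1\}$. Then $K\le mk$ at each layer. Take $a=k$.

**Case $H<4\Lambda+2$.** Use one head with slope $\gamma=6\Lambda/k\ge2/P$. The function $\psi(j)=e^{-\gamma(j-i)}$ satisfies (5), since $e^{-\gamma}\le1-1/P$ and its tail is at most $Pe^{-3\Lambda}$. Its cost is $\gamma i\le6\Lambda m=O(\Lambda^2m/H)$.

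**Case $H\ge4\Lambda+2$.** Put

$$
d=\min\{H-1,\lceil4\Lambda\sqrt m\rceil\},\qquad\theta=(2\Lambda/d)^2,\qquad\gamma=4\theta/k.
$$

Then $1/(7m)\le\theta\le1/4$. Since $mk\le T(T+1)$, we have $\gamma\ge2/P$. Use the slopes $\gamma,2\gamma,\dots,(d+1)\gamma$.

The variable $y(j)=e^{-\gamma(j-i)}$ satisfies $y(i+1)\le1-1/P$ and $\sum_{j\ge i}y(j)\le P$. For $j\ge i+a/2$, it satisfies $y(j)\le e^{-2\theta}\le1-\theta$. With $Q$ from Lemma E.4, the function $\psi=yQ(y)$ therefore satisfies (5).

Each power $y^h$ is $e^{h\gamma i}$ times the kernel of head $h$. The cost is thus at most

$$
d\ln11+(d+1)\gamma K\le3d+32\Lambda^2m/d=O(\Lambda\sqrt m+\Lambda^2m/H).
$$

Since $m\le3T^{1/L}$, both cases give the stated bound. $\square$

### C.3 Proof of Theorem 4.2

Put $\nu=\lceil(T+1)^{1/(2L-1)}\rceil$ and $d=\lceil5\nu\Lambda\rceil$. Use the window lengths

$$
k_1=\min\{10^4d,\ T+1\},\qquad k_{\ell+1}=\min\{\nu^2k_\ell,\ T+1\}.
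$$

Then $k_L=T+1$. Each layer uses one head.

**Step I. The first layer.**

Here $k=a=1$ and $K=k_1$. Take $\kappa(j)=(1+j)^{-\beta}$ with $\beta=2K+1$, and let $\psi=(1+i)^\beta\kappa$. Integration gives

$$
\sum_{j>i}\psi(j)\le\frac{1+i}{\beta-1}\le\frac12.
$$

So $\psi$ is a detector, with cost at most $\beta\ln K=O(d\Lambda)$.

**Step II. The later layers.**

Now $10^4d\le k<K\le\nu^2k$. Take $\kappa(j)=(1+j)^{-2}$ and $a=\lfloor k/2\rfloor$. Then $i>k/2$, so (6) holds for all $0\le r<2d$.

Put $J_0=1+i\le K$ and $y(j)=J_0/(1+j)$. We have $y(i+1)\le1-1/P$ and $\sum_{j\ge i}y(j)^2\le1+J_0\le P$. Since $a/2\ge k/5$,

$$
y(j)\le1-\theta\quad\text{for }j\ge i+a/2,\qquad\text{where }\theta=\frac1{6\nu^2}.
$$

As $d\ge2\Lambda/\sqrt\theta$, Lemma E.4 applies, and $y^2Q(y)$ satisfies (5).

Replace each monomial of $y^2Q(y)$ by its approximation from Lemma E.5. This gives a combination $\psi$ of the translates $\kappa(\cdot-r)$ with $0\le r<2d$. Since $J_0\ge5000d$ and $d\ge5\Lambda$,

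$$
\sum_{j\ge i}\big|\psi(j)-y(j)^2Q(y(j))\big|\le11^d\cdot4(2d+1)\Big(\frac{32}{5000}\Big)^dP\le e^{-d}P\le\frac1{4P}.
$$

Hence $\psi$ is a detector. Its cost is at most $\ln(11^d\cdot2d\,4^dK^{d+2})=O(d\Lambda)$.

**The final bound.** Every layer works with $p=O(d\Lambda)=O(T^{1/(2L-1)}\log^2T)$. $\square$

## D Proof of Section 5

**Step I. The lower bound.** The assumptions give $C2^p(R+p+\ln n)\le2^{O(p)}$. If (3) fails, then $L\ge c\log(n/T)/p\ge c\log n/(2p)$. Otherwise Theorem 3.1 gives $L\ge c\log T/\log p$.

**Step II. Enlarge a window.** With $L=\lceil4\log T/\log p\rceil$, we have $CT^{1/L}\log^2T\le Cp^{1/4}p^{2/3}\le p$ for large $T$. Theorem 4.1 applies with $H=1$.

**Step III. Label the positions.** Each token other than $\#$ stores its input bit and a label from a finite set. We maintain that, after $\ell$ layers, no label is held by more than $n_\ell$ positions. Initially all labels are equal and $n_0=n$.

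Use a head with zero bias and zero gate, whose value is the indicator of $\#$. Give score $\ln n_\ell$ to $\#$, score $0$ to the tokens with the query's label, and score $-p-\ln n$ to all others. If the query is the $r$-th position with its label, the exact output is within $2^{-p}$ of $n_\ell/(n_\ell+r)$. Append $\lfloor2^po_t\rfloor$ to the label.

For two positions with the same new label, the numbers $n_\ell/(n_\ell+r)$ differ by at most $5\cdot2^{-p}$. Their ranks thus differ by at most $20\cdot2^{-p}n_\ell$. We may take

$$
n_{\ell+1}=\lfloor20\cdot2^{-p}n_\ell\rfloor+1\le\max\{1,\ 2^{-p/2}n_\ell\},
$$

since $p\ge12$. After $\lceil2\log_2n/p\rceil$ layers, all labels are distinct.

Add one head with zero scores, bias $j/T$ and one-hot values. Its nonzero exact coordinates are $e^{-j/T}/Z$ for $0\le j\le t$, where $Z\le T+1$. For $j\le T$, each exceeds the next by at least $c/T^2$, which is larger than $2\cdot2^{-p}$. The $(T+1)$-st largest observed coordinate therefore identifies the token at lag $T$, and hence its bit. $\square$

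## E Key Lemmas

### E.1 Cancellation

**Lemma E.1.** *Let $\eta=2^{-p-4}$. There is an absolute integer $C_0\ge8$ with the following properties.*

*(A) For $m=C_0p^2$ and $z_q=(q-\frac{m-1}2)/m$, there are distinct $\zeta^0,\zeta^1\in\{0,1\}^m$ with*

$$
\sum_{r\ge0}\Big|\sum_{q=0}^{m-1}(\zeta_q^1-\zeta_q^0)z_q^r\Big|\le\eta.
$$

*(B) For $H\le p$, $m=C_0Hp$ and $\lambda_1,\dots,\lambda_H\in[0,1]$, there are distinct $\zeta^0,\zeta^1\in\{0,1\}^m$ with $|\sum_q(\zeta_q^1-\zeta_q^0)\lambda_h^q|\le\eta$ for every $h$.*

*Proof.* (A) Let $r_0=\lceil\log_2(4m/\eta)\rceil$. Since $|z_q|\le1/2$, the terms with $r\ge r_0$ sum to at most $\eta/2$. The first $r_0$ moments of a binary word lie in $[-m,m]^{r_0}$. Divide this cube into cells of side $\eta/(2r_0)$. The logarithm of the number of cells is $O((p+\log m)^2)=O(p^2+\log^2C_0)$. For large $C_0$, there are fewer than $2^m$ cells, so two words share one.

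(B) Divide $[0,m]^H$ into cells of side $\eta$. The logarithm of their number is $O(H(p+\log C_0))$, and the same argument applies. $\square$

### E.2 Comparing two histories

**Lemma E.2.** *Suppose that two histories first differ at lag $M$. Let $1\le a\le M$ and $i=M-a+1$. After possibly exchanging the histories, there is a word $\omega$ of length $a$ such that:*

- *its occurrences at lags below $i$ are the same in both histories;*
- *it occurs at lag $i$ in the first history only;*
- *any two of its occurrences in one history are at least $a/2$ apart.*

*Occurrences start at actual positions and may extend into the padding.*

*Proof.* Both histories contain lag $M$. Their length-$a$ words $\omega,\omega'$ at lag $i$ differ only at the last place $e=a-1$. Suppose that they have respective periods $r,r'<a/2$. Then $r+r'\le e$, and

$$
\omega_e=\omega_{e-r}=\omega'_{e-r-r'}=\omega_{e-r'}=\omega'_e,
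$$

a contradiction. So one of them, say $\omega$, has no period below $a/2$. Two occurrences at a smaller distance would give such a period. The first two properties follow from the definition of $M$. $\square$

**Lemma E.3.** *Let $\kappa$ be $e^{-\gamma j}$ with $\gamma\ge2/P$, or $(1+j)^{-\beta}$ with $\beta\ge2$. Consider a head with kernel $\kappa$, zero scores and gates, and a value coordinate that indicates position $0$. If its outputs on two histories are within $2\epsilon$, where $\epsilon\le1$, then the numerators in (1) are within $6P^2\epsilon^{1/3}$.*

*Proof.* Both kernels satisfy $\sum_{j>t}\kappa(j)\le P\sqrt{\kappa(t)}$. In particular, $Z_t:=\sum_{j\le t}\kappa(j)\le2P$. Let the histories end at $t\le t'$, and put $D=Z_{t'}-Z_t\le P\sqrt{\kappa(t)}$. The indicator coordinate gives

$$
2\epsilon\ge\frac{\kappa(t)}{Z_t}-\frac{\kappa(t')}{Z_{t'}}\ge\frac{\kappa(t)D}{4P^2}\ge\frac{D^3}{4P^4}.
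$$

The numerators therefore differ by at most $4P\epsilon+D\le6P^2\epsilon^{1/3}$. $\square$

### E.3 Polynomial approximation

**Lemma E.4.** *Let $0<\theta\le1/2$ and $d\ge2\Lambda/\sqrt\theta$. There is a polynomial $Q$ of degree $d$ with $Q(1)=1$, $|Q|\le1$ on $[0,1]$, and $|Q|\le1/(4P^2)$ on $[0,1-\theta]$. Its absolute coefficients sum to at most $11^d$.*

*Proof.* With $\mathsf T_d$ the Chebyshev polynomial, take

$$
Q(y)=\mathsf T_d\Big(\frac{2y}{1-\theta}-1\Big)\Big/\mathsf T_d\Big(\frac{1+\theta}{1-\theta}\Big).
$$

The numerator is bounded by $1$ on $[0,1-\theta]$ and increases afterwards. The denominator is at least

$$
\frac12\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^d\ge\frac12e^{2d\sqrt\theta}\ge\frac{P^4}2\ge4P^2.
$$

The affine argument has absolute coefficient sum at most $5$. The recurrence $\mathsf T_{d+1}(x)=2x\mathsf T_d(x)-\mathsf T_{d-1}(x)$ then gives the bound $11^d$. $\square$

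**Lemma E.5 (Translates act as heads).** *Let $d\ge1$ and $0\le h\le d$ be integers, and let $J_0\ge4d$. There are numbers $a_0,\dots,a_{2d-1}$ with $\sum_r|a_r|\le2d\,4^dJ_0^{d+2}$ such that, for all $J\ge J_0$,*

$$
\Big|\Big(\frac{J_0}J\Big)^{h+2}-\sum_{r=0}^{2d-1}\frac{a_r}{(J-r)^2}\Big|\le4(2d+1)\Big(\frac{32d}{J_0}\Big)^d\Big(\frac{J_0}J\Big)^2 .
$$

*Proof.* Put $D=2d$ and $\Pi(z)=\prod_{r=0}^{D-1}(z-r)$. Let $l_r$ be the Lagrange basis polynomials for the nodes $0,\dots,D-1$. Interpolation of $1/(J-z)$ gives the identity

$$
\frac1{J-z}-\sum_r\frac{l_r(z)}{J-r}=\frac{\Pi(z)}{\Pi(J)(J-z)}.
$$

Applying $-\partial_J$ yields

$$
\frac1{(J-z)^2}-\sum_r\frac{l_r(z)}{(J-r)^2}
=\frac{\Pi(z)}{\Pi(J)(J-z)}\Big(\frac1{J-z}+\sum_r\frac1{J-r}\Big).
$$

On $|z|=D$, the right side has modulus at most $4(D+1)(4D/J)^DJ^{-2}$, because $J\ge2D$. By Cauchy's estimate, its coefficient of $z^h$ is at most $D^{-h}$ times this bound. The coefficient of $z^h$ in $(J-z)^{-2}$ is $(h+1)J^{-h-2}$.

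Set $a_r=\frac{J_0^{h+2}}{h+1}[z^h]l_r$. The error in the statement is then at most

$$
4(D+1)\Big(\frac{J_0}D\Big)^d\Big(\frac{4D}{J_0}\Big)^{2d}\Big(\frac{J_0}J\Big)^2,
$$

which is the claimed bound. Finally, the absolute coefficients of $l_r$ sum to at most $D!/(r!\,(D-1-r)!)=D\binom{D-1}r$. Summing over $r$ bounds $\sum_r|a_r|$. $\square$
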